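# Spectral Methods for Adversarial Bandits with Noisy Composite Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In many bandit problems, the loss of an action is spread over later rounds by a fixed filter, and the learner sees only a noisy total. For adversarial losses, the known guarantee under aggregated feedback is $O(\sqrt{mkT})$ for $k$ arms and $T$ rounds. It depends on the filter only through its length $m$.

We determine how the minimax regret depends on the filter itself. The answer is a quantity $\tau$ that we call the spectral index, which balances the width of a frequency band against the filter's gain on it. For every filter without dead time, we give an algorithm with regret $O(\sqrt{k\tau T})$ plus a term polylogarithmic in $T$. We prove a matching lower bound for Gaussian and Poisson observations, up to a logarithmic factor that does not depend on $T$.

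As a consequence, anonymous delays that are uniform on $\{0,\dots,m\}$ multiply the regret by $m^{1/3}$ rather than $m^{1/2}$. Smoother delay distributions are more costly.

## 1 Introduction

In the adversarial bandit problem, an adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^k$. In round $t$ the learner picks an arm $X_t$ and incurs $y_t=\ell_t(X_t)$. Its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T \ell_t(X_t)-\min_{i\in[k]}\sum_{t=1}^T\ell_t(i).$$

Often $y_t$ is never observed on its own. Sales follow an advertisement after a random lag and cannot be traced back to it, and a sensor may report a moving average. Such feedback is a noisy version of the *composite loss*

$$f_t=\sum_{j=0}^m a_j\,y_{t-j},$$

where the *filter* $a=(a_0,\dots,a_m)$ is a known probability vector.

Two extremes are understood. When $f_t$ is observed exactly, the individual losses can be recovered, and Dekel et al. (2014a) obtain regret $\tilde O(\sqrt T)$. When an adversary chooses how each loss is split over $m+1$ rounds, the minimax regret is of order $\sqrt{mkT}$ (Cesa-Bianchi et al., 2018, 2022).

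These works leave open the case of a fixed filter with noise. Exact recovery is then unstable, even for a moving average. It is not known whether the factor $\sqrt m$ must be paid, or which property of the filter determines the regret. We answer both questions.

### 1.1 Our contributions to bandits with composite feedback

Let $\sigma$ be the noise level, and let $\hat a(\omega)=\sum_j a_je^{-2\pi \mathrm{i} j\omega}$ for $\omega\in[-\frac12,\frac12]$.

**Definition 1 (Spectral index and dead time).** For $\theta>0$, let $E_\theta=\{\omega:|\hat a(\omega)|^2\ge\sigma^2/\theta\}$. The *spectral index* and the *dead time* of $a$ are

$$\tau=\min\{\theta>0:\ |E_\theta|\ge 1/\theta\},\qquad d_0=\min\{j:a_j>0\}.$$

The index reflects two costs of exploring in a frequency band. If the band is narrow, the adversary can fill it with a fluctuation shared by all arms. If the filter's gain on the band is low, the observation noise dominates.

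> **Contribution 1.** Algorithm 1 has expected regret $O(\sqrt{k(\tau+d_0)T})$, plus a term that is polylogarithmic in $T$ and polynomial in $k$, $m$, $1/\sigma$ and $1/a_{d_0}$.

> **Contribution 2.** With Gaussian or Poisson observations, every algorithm has worst-case expected regret $\tilde\Omega(\sqrt{(k\tau+d_0)T})$. The hidden logarithm does not involve $T$.

At long horizons, the two bounds match for every $k$ whenever $d_0=O(\tau)$, and in particular whenever $a_0>0$. For a fixed number of arms, they match for every filter.

| Paper | Losses | Feedback | Leading term of regret |
|---|---|---|---|
| Dekel et al. (2014a) | adversarial | known filter, no noise | $\tilde O(\sqrt T)$ |
| Pike-Burke et al. (2018) | stochastic | anonymous random delays | $\tilde O(\sqrt{kT})$ |
| Cesa-Bianchi et al. (2022) | adversarial | arbitrary splits | $O(\sqrt{mkT})$ |
| **Theorem 3** | adversarial | anonymous random delays, $a_0>0$ | $O(\sqrt{k\tau T})$ |
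| **Theorems 3 and 5** | adversarial | known filter, Gaussian or Poisson noise, $a_0>0$ | $\tilde\Theta(\sqrt{k\tau T})$ |

*Table 1: Regret under aggregated feedback. One always has $\tau\le 2(m+1)$.*

### 1.2 Our contributions to bandits with anonymous delays

Suppose that losses are reported after independent delays with law $a$, and that only the total arriving in each round is seen. This is noisy composite feedback with $\sigma=1$. Appendix A computes the index for several delay laws, which gives the following long-horizon rates.

> **Contribution 3.** Regret $O(m^{1/3}\sqrt{kT})$ is attainable when delays are uniform on $\{0,\dots,m\}$. If the delay is a sum of $r$ independent uniform delays of equal range, with $r$ fixed, the rate is $O(m^{r/(2r+1)}\sqrt{kT})$. Both rates are optimal up to a logarithm when losses consist of separately delayed Poisson events.

Thus the factor $\sqrt m$ is approached by smooth delay laws, while a sharp edge in the delay law gives a polynomial improvement. Sparse filters are easier still, since a filter with $s$ nonzero entries has $\tau\le 2s$ at any length.

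### 1.3 Related works

**Composite and delayed feedback.** Composite losses were introduced by Dekel et al. (2014a) in the policy regret framework of Arora et al. (2012). Pike-Burke et al. (2018) showed that anonymous delays cost only an additive term when losses are stochastic. For adversarial losses in their feedback model, the best earlier bound we know is that of Cesa-Bianchi et al. (2022), applied conditionally on the delays. When observations are labelled and have a fixed delay $d$, regret $O(\sqrt{kT}+\sqrt{dT\log k})$ is attainable (Zimmert and Seldin, 2020).

**Affine memory and control.** Simchowitz (2020) and Suggala et al. (2024) study continuous decisions that enter a strongly convex loss through a convolution. They assume a positive invertibility modulus, which for a scalar filter is $\min_\omega|\hat a(\omega)|^2$. This modulus vanishes for a moving average, whereas $\tau$ is always finite. We use a device from the bandit algorithms of Gradu et al. (2020) and Suggala et al. (2024): the feedback is correlated with the learner's perturbations, and updates are postponed so that these perturbations stay independent of neighbouring decisions.

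**Switching costs.** Dekel et al. (2014b) hide the best arm behind a Gaussian process shared by all arms. Our lower bound does the same, with a spectrum chosen in the manner of Shannon's water-filling. Gan (2026) introduces detours that cancel the temporal correlation terms caused by blocking. Our betting blocks apply this principle to filtered observations.

### 1.4 Paper organization

Section 2 defines the observation models. Section 3 presents the algorithm, and Section 4 gives a simpler one for uniform delays at shorter horizons. Section 5 states the lower bound. Complete proofs are in the appendices.

### 1.5 Notations

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|E|$ for Lebesgue measure, $e_i$ for a coordinate vector, and $\mathrm{clip}_M$ for projection onto $[-M,M]$. For a random variable, $\|\xi\|_\mu=(\mathbb E|\xi|^\mu)^{1/\mu}$. A centered stationary process $h$ has spectral density $\psi$ if $\mathrm{Var}(\sum_tx_th_t)=\int|\hat x|^2\psi$ for every finitely supported $x$.

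## 2 Preliminaries

Throughout, $k\ge2$, $m\ge1$, $T\ge 2$ and $\sigma\in(0,1]$.

**Assumption 1 (Oblivious adversary).** The losses are fixed before the game. The learner knows $a$, $\sigma$ and $T$.

**Assumption 2 (Observations).** After round $s$ is played, a hidden vector $Z_s=(Z_{s,0},\dots,Z_{s,m})$ is drawn with fresh randomness. At the end of round $t$, the learner observes

$$Y_t=\sum_{j=0}^mZ_{t-j,j},$$

where $Z_s=0$ and $y_s=0$ for $s\le0$. One of three models holds.

- **(G) Gaussian noise.** $Z_s=y_sa+\sigma\xi_se_0$ with $\xi_s\sim N(0,1)$. Hence $Y_t=f_t+\sigma\xi_t$.
- **(P) Delayed events.** Round $s$ creates $\mathrm{Poisson}(y_s)$ events, each delayed independently according to $a$. Equivalently, the $Z_{s,j}\sim\mathrm{Poisson}(a_jy_s)$ are independent. We set $\sigma=1$.
- **(D) Delayed losses.** $Z_s=y_se_{D_s}$ with $D_s\sim a$, as in Pike-Burke et al. (2018). We set $\sigma=1$.

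In (P), nothing depends on $Z_{s,j}$ before time $s+j$. So $Y_t$ is $\mathrm{Poisson}(f_t)$ given the losses, the actions so far and the earlier observations.

Let $R_T^*$ be the minimax expected regret. Policy regret with respect to the composite losses $f_t$ differs from $\mathrm{Regret}_T$ by at most $m$, so our results apply to it as well.

The upper bounds use only the following properties of the noise.

**Lemma 2 (Noise bounds).** In each model, for every learner and loss sequence:

1. Given $y_s$, the vector $Z_s$ has mean $y_sa$ and covariance at most $\sigma^2\mathrm{diag}(\kappa)$, for a fixed probability vector $\kappa$.
2. $\mathbb E\big(\sum_j|Z_{s,j}|\big)^2\le4$.
3. $\|Y_t\|_\mu\le3\mu$ for every integer $\mu\ge2$.

*Proof.* For the first claim, take $\kappa=e_0$ in (G) and $\kappa=a$ otherwise. For the second, $\sum_j|Z_{s,j}|$ is at most $1+|\xi_s|$ in (G), is Poisson with mean at most one in (P), and is at most one in (D).

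For the third, $\mathbb Ee^{|Y_t|}\le2e^{3/2}<9$ in (G). In (P), $\mathbb Ee^{Y_t}\le e^{e-1}<9$. The same holds in (D), where $Y_t$ is at most a sum of independent Bernoulli variables of total mean at most one. Hence $\mathbb E|Y_t|^\mu\le9\,\mu!$. ∎

## 3 SPB: Spectral Probing and Betting

The algorithm divides time into blocks $B_b=\{(b-1)n+1,\dots,bn\}$. In each block it samples two arms and alternates between them. A *probing* block uses a random pattern tuned to the band $E_\tau$ to estimate the difference between their total losses. A *betting* block uses one crude observation to lean slightly toward the arm that looks better.

The sampling distribution follows mirror descent with the regularizer

$$\Psi(p)=-\frac2\eta\sum_i\sqrt{p_i}-\Gamma\sum_i\log p_i$$

and its Bregman divergence $D_\Psi$. This is the Tsallis regularizer (Audibert and Bubeck, 2009) with a log-barrier added for stability, a device of Bubeck et al. (2018).

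**Algorithm 1: SPB**

**Input:** a lag $d$ with $a_d>0$, a block length $n$, and parameters $\eta,\Gamma$.

Let $p_1,p_2,p_3$ be uniform on $[k]$. For $b=1,2,\dots$:

1. Draw $I_b,J_b\sim p_b$ independently, and set $w_b=\big(\sqrt{p_b(I_b)}/\eta+\Gamma\big)^{-1}$. In round $s\in B_b$, play $I_b$ if $u_s=1$ and $J_b$ if $u_s=-1$. A fair coin decides whether the signs $u_s$ come from step 2 or step 3.

2. **Probe.** Draw a fresh stationary Gaussian process $h$ with spectral density $\mathbf 1_{E_\tau}/(|E_\tau|\,|\hat a|^2)$. Set
$$v_s=\sum_{j=0}^ma_jh_{s+j},\qquad u_s=\mathrm{sign}(v_s),\qquad S_b=\sqrt{8\pi}\sum_{t=(b-1)n+1}^{bn+m}h_tY_t .$$

3. **Bet.** Set $S_b=0$ and draw $s_0$ uniformly from $B_b$. Use independent fair signs up to round $\max\{s_0+d,\ (b-1)n+m\}$. In any remaining rounds of the block, draw signs with mean
$$-\mathrm{clip}_1(32\,n\,w_b\,z_b),\qquad\text{where } z_b=2u_{s_0}Y_{s_0+d}/a_d.$$

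4. **Update.** At the end of block $b+1$, set
$$\bar g_b=\frac{\mathrm{clip}_{\Gamma/2}(S_b)}{p_b(I_b)}\,e_{I_b},\qquad p_{b+3}=\arg\min_{p}\ \big\{\langle p,\bar g_b\rangle+D_\Psi(p,p_b)\big\},$$
where the minimum is over the probability simplex.

**Theorem 3 (SPB regret).** Suppose that Assumptions 1 and 2 hold and $a_d>0$. Run SPB with

$$n=\lceil m^2/\sigma^2\rceil,\qquad \eta=\frac1{\sqrt{(\tau+d)T}},\qquad \Gamma=\frac{C_0\,n\log^2T}{\sigma a_d},$$

where $C_0$ is a sufficiently large universal constant. Then

$$\mathbb E[\mathrm{Regret}_T]\le C\sqrt{k(\tau+d)T}+C\,\frac{km^2\log^3T}{\sigma^3a_d}.$$

**Proof overview.** Let $\Lambda_b$ be the difference between the block losses of $I_b$ and $J_b$. The probe $S_b$ estimates $\Lambda_b$ without bias, and its second moment is $2\Lambda_b^2+O(n\tau)$. Mirror descent pays for both terms. The first can be of order $n^2$, which would give regret $\sqrt{knT}$.

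The bets remove this term. Their expected gain is proportional to a sum of products of loss differences at two times, and this sum equals $\Lambda_b^2$ up to an error of $O((d+1)n)$. The gain is linear in $z_b$, so the large variance of $z_b$ affects only the lower-order term. Appendix B gives the proof.

**Running time.** Each block needs one Gaussian vector of dimension $n+m$ with a fixed covariance, and one separable convex minimization over the simplex.

**Comparison with prior work.** For $a=\varepsilon e_0+(1-\varepsilon)e_m$ with any $\varepsilon>0$, Theorem 3 has leading term $O(\sqrt{kT})$. Almost all of the feedback is $m$ rounds late, yet the usual delay penalty $\sqrt{mT}$ is absent. For shorter horizons, one may choose a later lag $d$ with a larger $a_d$.

## 4 Uniform Delays at Shorter Horizons

The lower-order term in Theorem 3 comes from handling an arbitrary band $E_\tau$. For the uniform filter, it suffices to compare the feedback just before a block with the feedback just after it.

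**Theorem 4 (Uniform filter).** Let $a$ be uniform on $\{0,\dots,m\}$, so that $\tau=\Theta(1+(\sigma m)^{2/3})$. Under Assumptions 1 and 2, there is an algorithm with

$$\mathbb E[\mathrm{Regret}_T]\le C\sqrt{k\tau T}+Ckm\log^2T .$$

The algorithm and proof are in Appendix C. Together with the next section, this gives $R_T^*=\tilde\Theta(m^{1/3}\sqrt{kT})$ in model (P) for all $T\ge Ckm^{4/3}$.

## 5 Lower Bound for Noisy Composite Feedback

**Theorem 5 (Lower bound).** Consider model (G) or (P), and let $T\ge\max\{k\tau,\ 64m\sqrt\tau/\sigma\}$. Then

$$R_T^*\ge c\left(\frac{\sqrt{k\tau T}}{\mathcal L}+\sqrt{d_0T}\right),$$

where $\mathcal L=\sqrt{\log(2km/\sigma)}$ in (G) and $\mathcal L=\log(2km)$ in (P).

In particular, in these two models every filter with $a_0>0$ satisfies

$$\frac{c\sqrt{k\tau}}{\mathcal L}\le\liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\le\limsup_{T\to\infty}\frac{R_T^*}{\sqrt T}\le C\sqrt{k\tau}.$$

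**Proof idea.** The frequencies that the filter passes well have measure $O(1/\tau)$. The adversary adds to all arms a Gaussian baseline with spectral density of order $\tau$ on these frequencies, which takes only constant variance. The observation noise masks all other frequencies. The feedback can then be simulated from an ordinary bandit whose noise variance is of order $\tau$.

Keeping a Gaussian baseline bounded for the whole game would lose a power of $\log T$. We avoid this by using short independent episodes and turning on the gap between arms in only a random fraction of them. Appendix D gives the proof.

## 6 Conclusions, discussions, and future work

The long-horizon cost of noisy linear aggregation is governed by the spectral index and the dead time of the filter. Three questions remain.

- **Long dead time with many arms.** When $d_0\gg\tau$, our bounds can differ by a factor of up to $\sqrt k$.
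- **Delayed losses.** In model (D) we prove only the upper bounds. We expect Theorem 5 to hold there too.
- **The remaining logarithm.** We do not know whether $\mathcal L$ can be removed for every filter.

## References

- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. JMLR, 2022.
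- O. Dekel, J. Ding, T. Koren, Y. Peres. Online learning with composite loss functions. COLT, 2014a.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014b.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
- C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

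## Appendix A. Discussion on the spectral index

**Lemma 6 (Properties and examples).**

1. The minimum in Definition 1 is attained, and $1\le\tau\le2/\|a\|_2^2$. In particular, $\tau\le 2s$ if $a$ has $s$ nonzero entries, and $\sqrt\tau\le\sqrt2/a_d$ whenever $a_d>0$.
2. Let $a$ be the $r$-fold convolution of the uniform law on $\{0,\dots,N-1\}$, and let $\theta_0=\max\{1,(\sigma N^r)^{2/(2r+1)}\}$. Then $\theta_0\le\tau\le\pi^{2r}\theta_0$.
3. Let $a_j\propto(1-1/N)^j$ for $0\le j\le m$, where $m\ge N\ge2$. Then $\tau=\Theta(1+(\sigma N)^{2/3})$.

*Proof.* Call $\theta$ feasible if $|E_\theta|\ge1/\theta$. Every feasible $\theta$ is at least one.

(1) If $\theta$ is infeasible, Parseval's identity and $|\hat a|\le1$ give

$$\|a\|_2^2\le|E_\theta|+\sigma^2/\theta<2/\theta.$$

So $2/\|a\|_2^2$ is feasible. If feasible values $\theta_j$ decrease to $\theta$, then the sets $E_{\theta_j}$ decrease to $E_\theta$. Hence $\theta$ is feasible and the minimum is attained.

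(2) Here $|\hat a(\omega)|=|\sin(\pi N\omega)/(N\sin\pi\omega)|^r\le(2N|\omega|)^{-r}$. Therefore $|E_\theta|\le(\sqrt\theta/\sigma)^{1/r}/N$, and feasibility forces $\theta\ge\theta_0$.

Conversely, $\theta_0\le N$. So $|\sin\pi N\omega|\ge\frac12$ on at least half of the interval $|\omega|\le1/(2\theta_0)$. On this set, which has measure at least $1/(2\theta_0)$,

$$|\hat a|^2\ge\Big(\frac{\theta_0}{\pi N}\Big)^{2r}\ge\frac{\sigma^2}{\pi^{2r}\theta_0}.$$

Thus $\pi^{2r}\theta_0$ is feasible.

(3) Sum the geometric series and use $(1-1/N)^{m+1}\le1/e$. This gives $|\hat a(\omega)|=\Theta(\min\{1,1/(N|\omega|)\})$, and the argument for (2) applies with $r=1$. ∎

## Appendix B. Regret of SPB (Section 3)

We may assume $\Gamma\le T$, since otherwise the claimed bound exceeds $T$. In particular, $n\le T$. For the analysis, we continue the game past round $T$ with zero losses, which leaves the regret unchanged. Sums over $b$ run from $1$ to $\lceil T/n\rceil$.

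Let $\mathcal F_b$ be generated by all randomness of blocks $1,\dots,b$, including the hidden vectors $Z_s$. Let $\mathcal G_b=\sigma(\mathcal F_{b-1},I_b,J_b)$. For $s\in B_b$, define

$$\bar\ell_s=\tfrac12\big(\ell_s(I_b)+\ell_s(J_b)\big),\qquad\Delta_s=\ell_s(I_b)-\ell_s(J_b),$$

so that $y_s=\bar\ell_s+u_s\Delta_s/2$. Also define

$$L_b=\sum_{s\in B_b}\ell_s,\qquad \Lambda_b=\sum_{s\in B_b}\Delta_s,\qquad\Phi_b=\frac12\sum_{s\in B_b}u_s\Delta_s .$$

Let $i^*$ be a best arm, and put $p^*=(1-1/T)e_{i^*}+\mathbf 1/(kT)$. Then

$$\mathbb E[\mathrm{Regret}_T]\le1+\underbrace{\sum_b\mathbb E\langle p_b-p^*,L_b\rangle}_{\text{block regret}}+\underbrace{\sum_b\mathbb E\,\Phi_b}_{\text{betting loss}}.\tag{1}$$

By the definition of $w_b$ and the Cauchy–Schwarz inequality,

$$w_b\le1/\Gamma,\qquad\mathbb E[w_b\mid\mathcal F_{b-1}]\le\eta\sum_i\sqrt{p_b(i)}\le\eta\sqrt k.\tag{2}$$

**Remark 7 (Independence from postponed updates).** Both $p_b$ and $p_{b+1}$ are $\mathcal F_{b-1}$-measurable. The first $m$ actions of block $b+1$ depend only on $p_{b+1}$ and fresh randomness, because no bet is placed in those rounds. Given $\mathcal F_{b-1}$, the vectors $Z_s$ of those rounds are therefore independent of all randomness in block $b$.

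### B.1 Properties of the probe

**Lemma 8 (Mean and second moment).** We have $\mathbb E[S_b\mid\mathcal G_b]=\Lambda_b$ and

$$\mathbb E[S_b^2\mid\mathcal G_b]\le2\Lambda_b^2+V_b,$$

where $V_b\ge0$ is $\mathcal F_{b-1}$-measurable and $\mathbb EV_b\le Cn\tau$.

*Proof.* Condition on $\mathcal G_b$ and on the block being a probe. The process $v$ has spectral density $\mathbf 1_{E_\tau}/|E_\tau|\le\tau$. Hence $v_s\sim N(0,1)$, and the covariance of $(v_s)_{s\in B_b}$ has operator norm at most $\tau$. Since $|\hat a|^2\ge\sigma^2/\tau$ on $E_\tau$, we also have $\mathbb Eh_t^2\le\tau/\sigma^2$.

Grouping the observations by the round that produced them gives

$$\frac{S_b}{\sqrt{8\pi}}=\underbrace{\sum_{s\in B_b}\Big(v_s\bar\ell_s+\tfrac12|v_s|\Delta_s\Big)}_{T_1}+\underbrace{\sum_{s\in B_b}\sum_{j=0}^mh_{s+j}(Z_{s,j}-a_jy_s)}_{T_2}+T_3 .$$

Here $T_3$ collects the contributions of the set $\partial$, which consists of the $m$ rounds before the block and the $m$ rounds after it.

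*Bounding $T_1$.* Since $\mathbb E|v_s|=\sqrt{2/\pi}$, the mean of $T_1$ is $\Lambda_b/\sqrt{2\pi}$. As a function of $v$, it is Lipschitz, and almost everywhere its gradient is $(y_s)_{s\in B_b}\in[0,1]^n$. The Gaussian Poincaré inequality bounds the variance by the covariance's operator norm times the mean squared norm of the gradient. So $\mathrm{Var}(T_1)\le n\tau$.

*Bounding $T_2$.* Given $h$, the actions in the block are fixed, and the terms indexed by $s$ are independent and centered. By Lemma 2,

$$\mathbb ET_2^2\le\sigma^2\sum_{s\in B_b}\sum_j\kappa_j\,\mathbb Eh_{s+j}^2\le n\tau.$$

*Bounding $T_3$.* Let $U=\sum_{s\in\partial}\sum_j|Z_{s,j}|$. By Remark 7, given $\mathcal F_{b-1}$ the vectors $(Z_s)_{s\in\partial}$ are independent of $(I_b,J_b,h)$ and the coin. Given these vectors, $T_3$ is a centered Gaussian variable with standard deviation at most $U\sqrt\tau/\sigma$. Lemma 2 gives $\mathbb EU^2\le16m^2\le16n\sigma^2$.

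The block is a probe with probability one half, and otherwise $S_b=0$. This proves the claim about the mean. The claim about the second moment follows with

$$V_b=12\pi\Big(2n\tau+\frac{\tau}{\sigma^2}\,\mathbb E[U^2\mid\mathcal F_{b-1}]\Big).\qquad∎$$

### B.2 Clipping errors

**Lemma 9 (Clipping).** Let $\bar S_b=\mathrm{clip}_{\Gamma/2}(S_b)$, and set $z_b=0$ if no bet is placed. Then

$$\mathbb E\Big[|S_b-\bar S_b|\Big(1+\frac{p^*(I_b)}{p_b(I_b)}\Big)\Big]\le\frac2T,\qquad\mathbb E\big(|32nw_bz_b|-1\big)_+\le\frac1{T^2}.$$

*Proof.* Let $\mu=\lceil2\log T\rceil$. If $M\ge e\|\xi\|_\mu$, then

$$\mathbb E(|\xi|-M)_+\le M^{1-\mu}\,\mathbb E|\xi|^\mu\le M/T^2.\tag{3}$$

By Hölder's inequality and Lemmas 2 and 6,

$$\|S_b\|_\mu\le\sqrt{8\pi}\,(n+m)\cdot\frac{\sqrt{2\mu\tau}}{\sigma}\cdot6\mu\le\frac{C\mu^{3/2}n}{\sigma a_d}.$$

For large $C_0$, inequality (3) applies with $M=\Gamma/2\le T$ and gives $\mathbb E|S_b-\bar S_b|\le1/T$.

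Lemma 2 holds for every learner, so the same bound holds when $I_b$ is forced to equal a given arm $i$. The importance-weighted term is the average of these forced expectations under $p^*$. This proves the first claim.

For the second, (2) and Lemma 2 give $\|32nw_bz_b\|_\mu\le192n\mu/(\Gamma a_d)\le1/e$. Apply (3) with $M=1$. ∎

### B.3 Bounding the block regret

**Lemma 10 (Mirror descent).** On every sample path,

$$\sum_b\langle p_b-p^*,\bar g_b\rangle\le\frac{6\sqrt k}\eta+3k\Gamma\log T+2\sum_bw_b\bar S_b^2 .$$

*Proof.* The three-point inequality for the update gives

$$\langle p_b-p^*,\bar g_b\rangle\le D_\Psi(p^*,p_b)-D_\Psi(p^*,p_{b+3})+\big[\langle p_b-p_{b+3},\bar g_b\rangle-D_\Psi(p_{b+3},p_b)\big].$$

Put $x=p_{b+3}(I_b)/p_b(I_b)$ and $\zeta=\sqrt x-1$. Keep only coordinate $I_b$ of the divergence, and use $x-1-\log x\ge\zeta^2$. This gives

$$D_\Psi(p_{b+3},p_b)\ge\frac{\sqrt{p_b(I_b)}}\eta\,\zeta^2+\Gamma(x-1-\log x)\ge\frac{\zeta^2}{w_b}.$$

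Since $|\bar S_b|\le\Gamma/2\le1/(2w_b)$, the bracket is at most

$$-2\bar S_b\zeta-\Big(\bar S_b+\frac1{w_b}\Big)\zeta^2\le\frac{\bar S_b^2}{\bar S_b+1/w_b}\le2w_b\bar S_b^2 .$$

Now telescope over each residue class of $b$ modulo three. Each class starts at the uniform distribution $p_1$, and

$$D_\Psi(p^*,p_1)=\Psi(p^*)-\Psi(p_1)\le2\sqrt k/\eta+k\Gamma\log T.\qquad∎$$

Let $g_b=S_be_{I_b}/p_b(I_b)$. By Lemma 8,

$$\mathbb E[g_b\mid\mathcal F_{b-1}]=L_b-\langle p_b,L_b\rangle\mathbf 1,$$

and therefore $\mathbb E\langle p_b-p^*,g_b\rangle=\mathbb E\langle p_b-p^*,L_b\rangle$. By Lemma 9, replacing $g_b$ with $\bar g_b$ costs at most $2/T$ per block. Lemmas 8 and 10, together with (2), now give

$$\sum_b\mathbb E\langle p_b-p^*,L_b\rangle\le\frac{6\sqrt k}\eta+3k\Gamma\log T+4\sum_b\mathbb E[w_b\Lambda_b^2]+C\eta\sqrt k\,\tau T+2.\tag{4}$$

### B.4 Bounding the betting loss

**Lemma 11 (Gain from betting).** For every block,

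$$\mathbb E\,\Phi_b\le-4\,\mathbb E[w_b\Lambda_b^2]+8(d+1)n\eta\sqrt k+\frac n{T^2}.$$

*Proof.* In a probing block, each sign has mean zero given $\mathcal G_b$, so probes contribute nothing.

Consider a betting block and number its rounds $1,\dots,n$. Let

$$\mathcal P=\{(s,t)\in[n]^2:\ t>\max\{s+d,m\}\}.$$

A bet is placed in round $t$ exactly when $(s_0,t)\in\mathcal P$.

Condition on $\mathcal G_b$ and on a value of $s_0$ for which some bet is placed. All signs up to round $s_0+d$ are independent and fair. So every summand of $Y_{s_0+d}$ other than $Z_{s_0,d}$ is independent of $u_{s_0}$, and

$$\mathbb E[z_b\mid\mathcal G_b,s_0]=2\,\mathbb E[u_{s_0}y_{s_0}\mid\mathcal G_b,s_0]=\Delta_{s_0}.$$

Average over $s_0$ and the coin, and remove the clipping with Lemma 9:

$$\mathbb E\,\Phi_b\le-8\,\mathbb E\Big[w_b\sum_{(s,t)\in\mathcal P}\Delta_s\Delta_t\Big]+\frac n{T^2}.$$

If neither $(s,t)$ nor $(t,s)$ lies in $\mathcal P$, then $|s-t|\le d$ or $s,t\le m$. There are at most $(2d+1)n+m^2\le2(d+1)n$ such ordered pairs. Since $|\Delta_s|\le1$,

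$$2\sum_{(s,t)\in\mathcal P}\Delta_s\Delta_t\ge\Lambda_b^2-2(d+1)n.$$

Substituting this and using (2) finishes the proof. ∎

### B.5 Assembling the regret bound

Insert (4) and Lemma 11 into (1). The terms $\mathbb E[w_b\Lambda_b^2]$ cancel. Since $\tau\ge1$, we obtain

$$\mathbb E[\mathrm{Regret}_T]\le\frac{6\sqrt k}\eta+C\eta\sqrt k\,(\tau+d)T+3k\Gamma\log T+C .$$

The choices of $\eta$, $n$ and $\Gamma$ give Theorem 3. ∎

## Appendix C. Uniform delays: Proof of Theorem 4 (Section 4)

Let $N=m+1$ and $n=\max\{1,\lfloor(\sigma N)^{2/3}/2\rfloor\}$. Then $2n\le N$ and $\sigma^2N^2\le Cn^3$. Also $n=\Theta(\tau)$ by Lemma 6. Set $\eta=(nT)^{-1/2}$ and $\Gamma=C_0N\log T$. As before, we may assume $\Gamma\le T$, and we extend the game with zero losses.

**Algorithm.** In block $b$, draw $I_b\sim p_b$ and play it throughout. Update as in step 4 of SPB, using

$$S_b=\sum_th_tY_t,\qquad h=\frac Nn\big(\mathbf 1_{B_{b+1}}-\mathbf 1_{B_{b-1}}\big).$$

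**The estimator.** Let $v_s=\sum_ja_jh_{s+j}$, so that $|v_s|\le1$. For $s\in B_b$, the window $[s,s+m]$ contains $B_{b+1}$ and misses $B_{b-1}$, which gives $v_s=1$. Moreover, $v_s=0$ unless $s$ or $s+m$ lies in $B_{b-1}\cup B_b\cup B_{b+1}$. Hence $\sum_s|v_s|\le6n$. Write

$$S_b=\sum_sv_sy_s+\sum_s\sum_jh_{s+j}(Z_{s,j}-a_jy_s).$$

Given $\mathcal F_{b-1}$, the arm $I_{b+1}$ is independent of $I_b$. Therefore

$$\mathbb E[S_b\mid\mathcal F_{b-1},I_b]=L_b(I_b)+\beta_b$$

for some $\mathcal F_{b-1}$-measurable $\beta_b$. This shift is common to all arms, so again $\mathbb E\langle p_b-p^*,g_b\rangle=\mathbb E\langle p_b-p^*,L_b\rangle$.

The double sum is a sum of martingale differences in $s$. By Lemma 2, their conditional variances total at most $\sigma^2\|h\|_2^2=2\sigma^2N^2/n\le Cn^2$. Splitting it at the start of block $b$ gives $\mathbb E[S_b^2\mid\mathcal F_{b-1},I_b]\le V_b$, where $V_b$ is $\mathcal F_{b-1}$-measurable and $\mathbb EV_b\le Cn^2$.

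**The regret.** Lemma 2 gives $\|S_b\|_\mu\le6N\mu$, so the first claim of Lemma 9 holds with the same proof. By Lemma 10 and (2),

$$\mathbb E[\mathrm{Regret}_T]\le\frac{6\sqrt k}\eta+C\eta\sqrt k\,nT+3k\Gamma\log T+C\le C\sqrt{k\tau T}+Ckm\log^2T.\qquad∎$$

## Appendix D. Lower bound: Proof of Theorem 5 (Section 5)

We construct random oblivious losses. By conditioning on the learner's random seed, we may assume that the learner is deterministic. It suffices to prove the two terms of the bound separately.

The dead-time term is the standard bound for delayed prediction (Weinberger and Ordentlich, 2002). Give each arm an independent fair loss in $\{0,1\}$ on each stretch of $d_0+1$ rounds. The actions in a stretch are independent of that stretch's losses, so the learner's expected loss is $T/2$. The better of the first two arms has expected loss at most $T/2-c\sqrt{(d_0+1)T}$. The rest of this appendix proves the first term.

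### D.1 Construction of the baseline and the losses

Let $\theta=\tau/2$, so that $|E_\theta|<1/\theta$. Let $\nu=\lceil m\sqrt\tau/\sigma\rceil$ and $n=8\nu$. Then $\nu\ge m$ and $T\ge4n$, and $n\ge\tau$ by Lemma 6. Define a taper on $\mathbb Z$ by

$$\phi_s=\min\{1,\ (s/\nu-1)_+,\ (7-s/\nu)_+\}.$$

It is $(1/\nu)$-Lipschitz, vanishes outside $(\nu,7\nu)$, and has sum at least $n/2$.

Choose sufficiently small universal constants $c_0,c_1,c_2$, in this order, and set

$$\varepsilon_0=\frac{c_0\sigma^2}{\sqrt k\,n^2},\qquad T_0=\frac{k\tau}{\varepsilon_0^2},\qquad\delta=\frac1{32T_0},\qquad\lambda=\log\frac n\delta .$$

Note that $1\le\lambda\le C\log(2km/\sigma)$. Let $\rho=c_1/\sqrt\lambda$ in (G) and $\rho=c_1/\lambda$ in (P). Define

$$\bar\varepsilon=c_2\rho\sqrt{k\tau/T},\qquad(\varepsilon,q)=\begin{cases}(\bar\varepsilon,\ 1)&\text{if }T\le T_0,\\(\varepsilon_0,\ \bar\varepsilon/\varepsilon_0)&\text{if }T>T_0.\end{cases}$$

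In both cases $q\varepsilon=\bar\varepsilon$ and $\varepsilon\le1/8$. In the second case, $q\le1/2$.

After the first $m$ rounds, run $\lfloor(T-m)/n\rfloor$ episodes of length $n$. They cover at least $T/2$ rounds, and all losses outside them equal $1/2$. Draw an arm $\chi$ uniformly, once for the whole game. Independently for each episode, draw a bit $\beta\sim\mathrm{Bernoulli}(q)$ and a stationary Gaussian process $G$ with spectral density $\theta\mathbf 1_{E_\theta}$. Then $\mathrm{Var}(G_s)<1$. In the episode's own time $s=1,\dots,n$, set

$$\ell_s(i)=\frac12+\phi_s\Big(\mathrm{clip}_{1/8}(\rho G_s)-\beta\varepsilon\mathbf 1\{i=\chi\}\Big).$$

These losses lie in $[1/4,3/4]$. Every episode is preceded by $m$ rounds of constant loss $1/2$, so its observations depend on earlier episodes only through the learner.

### D.2 Masking

On $\ell_2(\mathbb Z)$, let $A$ be convolution with $a$, and let $\phi$ also denote multiplication by the taper. Let $\Pi$ be the orthogonal projection onto the frequencies in $E_\theta$.

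**Lemma 12 (Masking inequality).** For every $h\in\ell_2(\mathbb Z)$,

$$\theta\|\phi A^\top h\|^2\le\theta\|\Pi\phi A^\top h\|^2+4\sigma^2\|h\|^2 .$$

*Proof.* We have

$$(\phi A^\top h-A^\top\phi h)_s=\sum_ja_j(\phi_s-\phi_{s+j})h_{s+j}.$$

This vector has norm at most $(m/\nu)\|h\|\le\sigma\|h\|/\sqrt\theta$. By the definition of $E_\theta$, we also have $\|(I-\Pi)A^\top\phi h\|\le\sigma\|h\|/\sqrt\theta$. Hence $\|(I-\Pi)\phi A^\top h\|\le2\sigma\|h\|/\sqrt\theta$, and the claim follows by orthogonality. ∎

**Lemma 13 (Conversion of observations).** There is a randomized map $\mathcal K$, not depending on $f$, with the following property for every $f\in[1/4,3/4]$. On input $N(f,4\rho^2\sigma^2)$, its output is within total variation $\delta/(2n)$ of $N(f,\sigma^2)$ in (G), and of $\mathrm{Poisson}(f)$ in (P).

*Proof.* In (G), add independent Gaussian noise of variance $(1-4\rho^2)\sigma^2$.

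In (P), we use Gaussian cloning (see Brennan et al., 2018). Let $K=\lceil\lambda\rceil+4$. Draw independent $\zeta_1,\dots,\zeta_K\sim N(0,4\rho^2K)$, with average $\bar\zeta$. For input $Y$, the variables $Y+\zeta_j-\bar\zeta$ are independent with law $N(f,4\rho^2K)$.

Project each of them onto $[0,1]$ and toss a coin with that bias. The coins are independent with a common bias $f'$. The Gaussian tail bound gives

$$|f'-f|\le2\exp\big(-1/(128\rho^2K)\big)\le e^{-\lambda}/4$$

for small $c_1$.

Draw $M\sim\mathrm{Poisson}(1)$, and output the number of heads among the first $\min\{M,K\}$ coins. Without the truncation at $K$, the output would be $\mathrm{Poisson}(f')$. Since $\Pr(M>K)\le e^{e-1-K}\le e^{-\lambda}/4$, the total error is at most $e^{-\lambda}/2=\delta/(2n)$. ∎

Fix the history before an episode. Let $P_0$ be the law of the episode's observations when $\beta=0$. For $i\in[k]$, let $P_i$ be their law when $\beta=1$ and $\chi=i$.

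**Lemma 14 (One episode).** There are laws $Q_0,\dots,Q_k$ such that $\mathrm{TV}(P_i,Q_i)\le\delta$ for $0\le i\le k$, and

$$\sum_{i=1}^k\mathrm{KL}(Q_0\|Q_i)\le\frac{\varepsilon^2n}{\rho^2\tau}.$$

*Proof.* Put $x_s=\mathbf 1\{X_s=i\}$, with $x=0$ when $i=0$. Let $Q_i$ be the law obtained by giving the learner $\mathcal K(Y_t^\circ)$ in round $t$, where

$$Y_t^\circ=\tfrac12+\big(A\phi(\rho G-\varepsilon x)\big)_t+2\rho\sigma\xi_t$$

and $\xi$ is standard Gaussian white noise.

The baseline is clipped somewhere in the episode with probability at most $2ne^{-1/(128\rho^2)}\le\delta/2$. Given any $G$ for which it is not clipped, Lemma 13 couples the two games round by round, with total failure probability at most $\delta/2$. This proves the total variation bound.

By Lemma 12, the covariance of $\rho A\phi G+2\rho\sigma\xi$ on the episode dominates that of $\rho\sqrt\theta A\phi\xi'$, where $\xi'$ is standard Gaussian white noise. So the former vector has the same law as $\rho\sqrt\theta A\phi\xi'+\zeta$, for a Gaussian vector $\zeta$ independent of $\xi'$. We may therefore realize the interaction as

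$$Y_t^\circ=\tfrac12+(A\phi\,o)_t+\zeta_t,\qquad o_s=\rho\sqrt\theta\,\xi'_s-\varepsilon x_s .$$

Condition on $\zeta$ and on the randomness of $\mathcal K$, whose laws do not depend on $i$. Because $A$ is causal, $X_s$ is then a function of $o_1,\dots,o_{s-1}$, and the observations are functions of $o$. The chain rule and data processing give

$$\mathrm{KL}(Q_0\|Q_i)\le\frac{\varepsilon^2}{2\rho^2\theta}\,\mathbb E_{Q_0}\sum_{s=1}^n\mathbf 1\{X_s=i\}.$$

Summing over $i$ proves the lemma. ∎

### D.3 Removing the dependence on the horizon

**Lemma 15 (Rare gaps).** If $T>T_0$, then $\mathrm{TV}(P_0,P_i)\le1/8$ for every $i$, and

$$\sum_{i=1}^k\mathrm{KL}\big(P_0\,\|\,(1-q)P_0+qP_i\big)\le\frac{C\bar\varepsilon^2n}{\rho^2\tau}.$$

*Proof.* Let $R_i=dP_i/dP_0$. All expectations in this proof are under $\beta=0$. We first show that

$$\mathbb E(R_i-1)^4\le C(n\varepsilon_0/\sigma)^4.\tag{5}$$

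By Jensen's inequality, it is enough to prove this for the likelihood ratio $R$ with $G$ revealed. That ratio is a product of $n$ one-round ratios, each between means that lie in $[1/4,3/4]$ and differ by at most $\varepsilon_0$.

The logarithm of the $t$-th factor has absolute value at most $(4\varepsilon_0/\sigma)W_t$. Here $W_t=1+|\xi_t|$ in (G) and $W_t=1+Y_t$ in (P). By convexity, the average $\bar W$ of the $W_t$ satisfies $\mathbb Ee^{\bar W}\le C$. With $\alpha=4n\varepsilon_0/\sigma\le1/4$, convexity also gives

$$|R-1|\le e^{\alpha\bar W}-1\le4\alpha e^{\bar W/4}.$$

This proves (5). For small $c_0$, it also gives $\mathrm{TV}(P_0,P_i)\le1/8$.

Next, let $H_i^2=\mathbb E(\sqrt{R_i}-1)^2$ be the squared Hellinger distance between $P_0$ and $P_i$. Squared Hellinger distance is at most KL divergence and at most twice total variation. The triangle inequality and Lemma 14 therefore give

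$$H_i^2\le3\,\mathrm{KL}(Q_0\|Q_i)+12\delta.$$

Considering $x\le4$ and $x>4$ separately shows that $(x-1)^2\le9(\sqrt x-1)^2+(x-1)^4$ for all $x\ge0$. Hence

$$\sum_i\mathbb E(R_i-1)^2\le C\Big(\frac{\varepsilon_0^2n}{\rho^2\tau}+k\delta+k(n\varepsilon_0/\sigma)^4\Big)\le\frac{C\varepsilon_0^2n}{\rho^2\tau}.$$

The last step uses $k\delta\le\varepsilon_0^2$, $k(n\varepsilon_0/\sigma)^4\le\varepsilon_0^2$, $n\ge\tau$ and $\rho\le 1$.

Finally, $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. Taking $x=q(R_i-1)$, which has mean zero, bounds the $i$-th divergence by $q^2\,\mathbb E(R_i-1)^2$. Since $q\varepsilon_0=\bar\varepsilon$, the lemma follows. ∎

### D.4 Assembling the lower bound

Let $\mathbb P_i$ be the law of all observations when $\chi=i$. Let $\mathbb P_0$ be their law when every bit $\beta$ is zero. We claim that

$$\frac1k\sum_{i=1}^k\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac18.\tag{6}$$

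Suppose first that $T\le T_0$. Replace $P_i$ by $Q_i$ in every episode. This changes each $\mathbb P_i$ by at most $T\delta\le1/32$ in total variation. By Lemma 14 and the chain rule, the average KL divergence between the resulting laws is at most $\bar\varepsilon^2T/(k\rho^2\tau)=c_2^2$. Pinsker's inequality gives (6) for small $c_2$.

Suppose instead that $T>T_0$. Given the past, each episode has law $(1-q)P_0+qP_i$ under $\mathbb P_i$. Lemma 15 and the chain rule bound the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ by $Cc_2^2$. Pinsker's inequality again gives (6).

Now fix a round $s$ in an episode with bit $\beta$. Given $\chi=i$ and $\beta=1$, the law of the observations through that episode is within total variation $\mathrm{TV}(\mathbb P_0,\mathbb P_i)+1/8$ of their law under $\mathbb P_0$. This is immediate when $q=1$, and it follows from Lemma 15 otherwise. Therefore

$$\Pr(X_s=\chi\mid\beta=1)\le\frac1k+\frac18+\frac18\le\frac34 .$$

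The expected regret against arm $\chi$ in that round is at least $q\varepsilon\phi_s/4$. The episodes cover at least $T/2$ rounds, and the taper averages at least $1/2$ on each episode. We conclude that

$$R_T^*\ge\frac{\bar\varepsilon T}{16}=\frac{c_2\rho}{16}\sqrt{k\tau T}\ge\frac{c\sqrt{k\tau T}}{\mathcal L}.\qquad∎$$
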